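\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={6.5in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof of a Corrected Recovery Bound\\ for Matrix Co-completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

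\begin{abstract}
We study the recovery guarantee for \emph{co-completion (COCO)}, the method of
Xu et al.\ for filling in a feature matrix and a binary label matrix together.
As printed, that guarantee is false, and no estimator can satisfy it.
In this paper, we correct it and give a short proof of the corrected statement.
Under the original hypotheses, we bound the KL divergence of the labels plus a
Huber-type error of the features. When the features are bounded and their
estimates are clipped, this yields the original inequality with a constant that
depends on the feature range and on the proportion of label columns. We show that
this dependence is optimal up to an absolute factor. The usual proof of such
bounds rests on a sharp estimate for the spectral norm of a sparse random matrix.
Ours replaces that estimate by a count of sign vectors and is self-contained. It
also removes the logarithmic term and makes the failure probability
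exponentially small.
\end{abstract}

\section{Introduction}

\emph{Matrix completion (MC)} is a natural tool for multi-label data in which both
the feature matrix $\X$ and the label matrix $\Y$ are only partly
known~\cite{goldberg}. Xu et al.~\cite{xu} model $\Y$ as a logistic observation of
a latent matrix $\Z$, and estimate $[\X;\Z]$ under a trace norm constraint. Their
main result~\cite[Theorem~2]{xu} bounds the KL divergence of the label
probabilities plus the squared error of the features. It is presented as a
consequence of a uniform deviation lemma, and the arXiv text contains no proof of
either statement.

That result is patterned on the one-bit MC theorem of Davenport et
al.~\cite{davenport}, whose proof is the closest earlier argument. There,
symmetrization and contraction reduce the problem to high moments of the spectral
norm of a sparse random sign matrix. These moments are controlled by Seginer's
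theorem~\cite{seginer}, a substantial result in its own right, together with tail
estimates for the number of observations in each row and column. The matrix
Bernstein inequality is an easier substitute, but it costs a logarithmic
factor~\cite{foygel}. Later bounds for exactly low-rank matrices that avoid this
factor again rely on sharp spectral norm estimates~\cite{alaya,liu}. For the
\emph{max norm} the analysis is much easier, since Grothendieck's inequality
reduces it to counting rank-one sign matrices~\cite{srebro,cai}. However, that
argument concerns a smaller constraint set and a different estimator.

There is also a problem with the statement itself. A squared error cannot be
controlled by a trace norm assumption alone, as Foygel and Srebro~\cite{foygel}
observed. Their example refutes \cite[Theorem~2]{xu}, and with other parameters it
refutes the bounded-entry version~\cite[Theorem~1]{xu}. \emph{We therefore do not
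prove the theorem as printed. We disprove it, and prove a corrected version.}

In this paper, we show that counting sign matrices suffices for the trace norm as
well. We write the estimation error entrywise as a weight times the sine of an
average of rank-one sign matrices, with the weights taken from a short list.
Entries of small weight are handled by contraction, which absorbs the sine. Entries
of large weight are handled one at a time, because a nonnegative loss cannot
decrease by more than its value at the truth.

The ingredients are classical. The sine formula is Grothendieck's identity,
familiar from random hyperplane rounding~\cite{gw}. The contraction inequality is
due to Ledoux and Talagrand~\cite{lt}. The division into light and heavy entries
goes back to Kahn and Szemer\'edi~\cite{fks} and was used for MC in~\cite{kmo},
where the heavy entries need a separate combinatorial analysis. That large values
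are harmless in one-sided estimates is the theme of~\cite{mendelson}. Our
contribution is to combine these ideas so that no random matrix estimate is needed.

Section~\ref{sec:alg} recalls the estimator and the printed claim.
Section~\ref{sec:theory} contains the corrected theorems with complete proofs,
Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:con}
concludes.

\section{Algorithm}\label{sec:alg}

We first fix the model, and then state the optimization problem analyzed
in~\cite{xu} and the bound claimed for it.

\subsection{Formulation}

There are $n$ instances, $d$ features and $l$ labels. Put $q=d+l$ and $N=n+q$. The
unknown matrix $\M=[\X;\Z]\in\R^{n\times q}$ consists of $\X\in\R^{n\times d}$
and $\Z\in\R^{n\times l}$ placed side by side. For some $\alpha,r>0$ it satisfies
\[
\|\M\|_\tr\le\tau:=\alpha\sqrt{rnq}.
\]
The labels $Y_{ij}\in\{0,1\}$ are independent with means $\sigma(Z_{ij})$, where
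$\sigma(z)=1/(1+e^{-z})$. We write $\omega$ for a position in $\M$, and set
$y_\omega=2Y_{ij}-1$ at the label position $\omega=(i,d+j)$.

Each position belongs to the observed set $\Omega$ with probability
$p=m/(nq)\in(0,1]$, independently of the other positions and of $\Y$. Thus $m$ is
the expected number of observations, written $|\Omega|$ in~\cite{xu}. Let
$\delta_\omega$ be the indicator of $\omega\in\Omega$. We see $M_\omega$ on the set
$\Omega_\X$ of observed feature positions, and $y_\omega$ on the set $\Omega_\Z$ of
observed label positions.

\subsection{Learning Objective}

The estimate $\widehat\M=[\widehat\X;\widehat\Z]$ is any solution of
\begin{equation}\label{eq:opt}
\begin{aligned}
\max_{\widehat\M}\quad&\cL(\widehat\M)=\sum_{\omega\in\Omega_\Z}\log\sigma(y_\omega\widehat M_\omega)
-\sum_{\omega\in\Omega_\X}(\widehat M_\omega-M_\omega)^2\\
\text{s.t.}\quad&\|\widehat\M\|_\tr\le\tau,\qquad
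\|\mathcal R_{\Omega_\X}(\widehat\X-\X)\|_\tr\le\beta\sqrt{rnql/d},
\end{aligned}
\end{equation}
where $\beta\ge0$ and $\mathcal R_{\Omega_\X}$ sets the unobserved entries to zero.
The constant $L_\gamma$ of~\cite{xu} equals $1$ for the sigmoid, so we omit it.
Since $\M$ is feasible, every solution satisfies
\begin{equation}\label{eq:basic}
\|\widehat\M-\M\|_\tr\le2\tau\qquad\text{and}\qquad\cL(\widehat\M)\ge\cL(\M).
\end{equation}
We will use nothing else about $\widehat\M$.

Let $\KL(\sigma(\Z)\|\sigma(\widehat\Z))$ be the average of the $nl$ entrywise
Bernoulli divergences, and let
\[
\Err(\widehat\X,\widehat\Z)=\KL(\sigma(\Z)\|\sigma(\widehat\Z))
+\frac dl\cdot\frac{\|\widehat\X-\X\|_\F^2}{nq}.
\]
The claim of \cite[Theorem~2]{xu} is that, for constants $C_0$ and $C$, with
probability at least $1-C/N$,
\begin{equation}\label{eq:claim}
\Err\le2C_0\,\alpha\sqrt{\frac{rN}{m}}\sqrt{1+\frac{N\log N}{m}}\sqrt{\frac ql}.
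\end{equation}
Its second assertion is that $\Err\le2\sqrt2C_0\alpha\sqrt{q/l}$ when
$m\ge N\log N$ and $r\ll\log N$.

\section{Theory}\label{sec:theory}

We measure feature errors by the Huber-type function $h(t)=t^2/(1+|t|)$. It enters
only the analysis, and the estimator is still Eq~\eqref{eq:opt}. Define the loss
of an error $t$ at position $\omega$ by
\[
f_\omega(t)=\begin{cases}
h(t)&\text{at a feature position},\\
-\log\sigma\big(y_\omega(M_\omega+t)\big)&\text{at a label position}.
\end{cases}
\]
The expected and observed excess losses of an error matrix $\A\in\R^{n\times q}$ are
\[
R(\A)=\sum_\omega\E[f_\omega(A_\omega)-f_\omega(0)],\qquad
\widehat R(\A)=\sum_\omega\delta_\omega[f_\omega(A_\omega)-f_\omega(0)].
\]
We need three facts:
\begin{equation}\label{eq:facts}
f_\omega\text{ is nonnegative and $1$-Lipschitz},\qquad
\E e^{f_\omega(0)}\le2,\qquad R(\A)\le\|\A\|_\F^2.
\end{equation}
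At a feature position they follow from $|h'|\le1$ and $0\le h(t)\le t^2$. At a label
position, the first follows from $(\log\sigma)'=1-\sigma$. The second holds because
$e^{f_\omega(0)}$ is the reciprocal of the probability of the label drawn. For the
third, $\E[f_\omega(t)-f_\omega(0)]=\KL(\sigma(M_\omega)\|\sigma(M_\omega+t))$
attains its minimum $0$ at $t=0$ and has second derivative at most $1/4$.

Let $\cB$ be the convex hull of the sign matrices $st^\top$ with $s\in\{\pm1\}^n$
and $t\in\{\pm1\}^q$. There are at most $2^N$ such sign matrices. Our first lemma
describes the trace norm ball in terms of $\cB$.

\begin{lemma}\label{lem:sine}
There is a set $\cW$ of at most $4^N$ matrices, each with positive entries and
$\|\W\|_\F\le4\tau$, such that every $\A$ with $\|\A\|_\tr\le2\tau$ has the form
\[
A_\omega=W_\omega\sin(\pi B_\omega/2)\qquad\text{for some }\W\in\cW,\ \B\in\cB.
\]
\end{lemma}

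\begin{proof}
By scaling, assume $4\tau=N$. The singular value decomposition gives
$A_{ij}=\langle u_i,v_j\rangle$ with
$\sum_i\|u_i\|^2+\sum_j\|v_j\|^2=2\|\A\|_\tr\le N$. Extend each of these $N$ vectors
along a new coordinate of its own, raising its squared length to the next larger
integer, $a_i$ or $b_j$. The inner products do not change. These $N$ positive
integers have sum at most $2N$, so they can be chosen in at most
$\binom{2N}{N}\le4^N$ ways. Each choice defines a matrix $W_{ij}=\sqrt{a_ib_j}$ with
$\|\W\|_\F^2=(\sum_ia_i)(\sum_jb_j)\le N^2$.

Now $A_{ij}=W_{ij}\cos\theta_{ij}$, where $\theta_{ij}$ is the angle between the
extended vectors. A uniformly random hyperplane through the origin separates them
with probability $\theta_{ij}/\pi$. Hence, for a standard Gaussian vector $g$,
\[
B_{ij}:=\E\big[\sign\langle g,u_i\rangle\,\sign\langle g,v_j\rangle\big]=1-2\theta_{ij}/\pi.
\]
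This matrix lies in $\cB$, and $\sin(\pi B_{ij}/2)=\cos\theta_{ij}$.
\end{proof}

The second lemma is the exponential case of the contraction inequality (see
\cite[Theorem~4.12]{lt}). We include a short proof.

\begin{lemma}\label{lem:contract}
Let $\omega$ range over any set of positions. Let $\phi_\omega:\R\to\R$ be
$\kappa_\omega$-Lipschitz with $\phi_\omega(0)=0$, and let $\epsilon_\omega$ be
independent uniform signs. Then
\[
\E\max_{\B\in\cB}\exp\sum_\omega\epsilon_\omega\phi_\omega(B_\omega)
\le\E\max_{\B\in\cB}\exp\sum_\omega\epsilon_\omega\kappa_\omega B_\omega.
\]
\end{lemma}

\begin{proof}
We replace one function $\phi=\phi_\omega$ at a time, and may assume
$\kappa=\kappa_\omega>0$. Fix the other signs, and let $w(\B)>0$ be the exponential
of the other terms. Define $H>0$ and $c\in\R$ by the two equations
$\max_\B w(\B)e^{\pm\kappa B_\omega}=He^{\pm\kappa c}$. They give
$w(\B)\le He^{-\kappa|B_\omega-c|}$, and so
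$w(\B)e^{\pm\phi(B_\omega)}\le He^{\pm\phi(c)}$ by the Lipschitz property. The
average over $\epsilon_\omega$ is therefore at most $H\cosh\phi(c)$ before the
replacement, and equal to $H\cosh(\kappa c)$ after it. Finally,
$|\phi(c)|\le\kappa|c|$.
\end{proof}

These two lemmas give a one-sided deviation bound over the whole trace norm ball.

\begin{lemma}\label{lem:main}
For $0<\lambda\le1$,
\[
\E\max_{\|\A\|_\tr\le2\tau}\exp\Big(\lambda\big[pR(\A)-\widehat R(\A)\big]\Big)
\le8^N\exp\big(4p(2\pi\lambda\tau)^2\big).
\]
\end{lemma}

\begin{proof}
Fix $\W\in\cW$ and put
\[
F_\omega(b)=\lambda\delta_\omega\big[f_\omega\big(W_\omega\sin(\pi b/2)\big)-f_\omega(0)\big],
\qquad G_\omega=\E F_\omega-F_\omega,\qquad L_\omega=\pi\lambda W_\omega/2.
\]
For $\A$ represented as in Lemma~\ref{lem:sine}, the exponent is
$\sum_\omega G_\omega(B_\omega)$. The random functions $F_\omega$ are independent,
vanish at $0$, and are $\delta_\omega L_\omega$-Lipschitz. Moreover,
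$\sum_\omega L_\omega^2\le(2\pi\lambda\tau)^2$. Call $\omega$ \emph{heavy} if
$L_\omega>1$, and \emph{light} otherwise.

\emph{Heavy positions.} For $|b|\le1$ we have $\E F_\omega(b)\le pL_\omega$. Since
$f_\omega\ge0$ and $\lambda\le1$, we also have
$-F_\omega(b)\le\delta_\omega f_\omega(0)$. By Eq~\eqref{eq:facts},
\begin{equation}\label{eq:heavy}
\E\max_{|b|\le1}e^{G_\omega(b)}\le e^{pL_\omega}(1-p+2p)\le e^{4pL_\omega^2}.
\end{equation}

\emph{Light positions.} Let $(F'_\omega,\delta'_\omega)$ be independent copies of
$(F_\omega,\delta_\omega)$. The functions $F'_\omega-F_\omega$ are independent and
symmetric in distribution, and have Lipschitz constants at most
$\kappa_\omega=(\delta_\omega+\delta'_\omega)L_\omega\le2$. With sums and products
over light positions,
\begin{equation}\label{eq:light}
\begin{aligned}
\E\max_{\B\in\cB}\exp\sum G_\omega(B_\omega)
&\le\E\max_{\B\in\cB}\exp\sum\epsilon_\omega(F'_\omega-F_\omega)(B_\omega)
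\le\E\max_{\B\in\cB}\exp\sum\epsilon_\omega\kappa_\omega B_\omega\\
&\le2^N\prod\E\cosh\kappa_\omega\le2^N\prod e^{4pL_\omega^2}.
\end{aligned}
\end{equation}
The first step is Jensen's inequality and symmetry. The second is
Lemma~\ref{lem:contract}, conditionally on everything but the signs. In the third,
the maximum is attained at a sign matrix $st^\top$, and we bound it by the sum over
these matrices. The last uses $\cosh x\le1+x^2$ on $[0,2]$ and
$\E\kappa_\omega^2\le4pL_\omega^2$.

By independence we may multiply Eq~\eqref{eq:light} by Eq~\eqref{eq:heavy} for all
heavy positions. The product is at most $2^N\exp(4p(2\pi\lambda\tau)^2)$. Summing
over $\W\in\cW$ finishes the proof.
\end{proof}

Markov's inequality now gives our main result. Its hypotheses and its estimator are
exactly those of \cite[Theorem~2]{xu}. In particular, the entries of $\M$ need not
be bounded.

\begin{thm}\label{thm:main}
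Assume that $\|\M\|_\tr\le\alpha\sqrt{rnq}$. With probability at least $1-e^{-N}$,
every solution of Eq~\eqref{eq:opt} satisfies
\[
\KL(\sigma(\Z)\|\sigma(\widehat\Z))+\frac1{nl}\sum_{i,j}h(\widehat X_{ij}-X_{ij})
\le16\pi\alpha\sqrt{\frac{rN}{m}}\cdot\frac ql.
\]
\end{thm}

\begin{proof}
Put $\A=\widehat\M-\M$. After multiplication by $nl$, the assertion reads
$R(\A)\le16\pi\tau\sqrt{N/p}$. By Eq~\eqref{eq:basic} and $h(t)\le t^2$, we have
$\|\A\|_\tr\le2\tau$ and $\widehat R(\A)\le\cL(\M)-\cL(\widehat\M)\le0$.

Let $\lambda=\sqrt{N/p}/(2\pi\tau)$. If $\lambda>1$, then Eq~\eqref{eq:facts} already
gives $R(\A)\le4\tau^2\le\tau\sqrt{N/p}$. Otherwise Lemma~\ref{lem:main} applies, and
its right side is $8^Ne^{4N}\le e^{7N}$. With probability at least $1-e^{-N}$, the
maximum in that lemma is then at most $e^{8N}$, and so
$R(\A)\le8N/(\lambda p)=16\pi\tau\sqrt{N/p}$.
\end{proof}

For bounded features we can return to the squared error and obtain the corrected
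form of Eq~\eqref{eq:claim}.

\begin{thm}\label{thm:square}
Assume in addition that $|X_{ij}|\le\gamma$ for all $i,j$. Let $\widetilde\X$ be
$\widehat\X$ with its entries clipped to $[-\gamma,\gamma]$, and put
\[
K=\Big(1+\frac{\gamma d}{q}\Big)\sqrt{\frac ql},\qquad C_0=16\pi K.
\]
With probability at least $1-e^{-N}$,
\[
\Err(\widetilde\X,\widehat\Z)\le2C_0\,\alpha\sqrt{\frac{rN}{m}}\sqrt{\frac ql}.
\]
If also $m\ge N\log N$ and $r\le\log N$, the right side is at most
$2C_0\alpha\sqrt{q/l}$.
\end{thm}

\begin{proof}
The clipped error $s=|\widetilde X_{ij}-X_{ij}|$ is at most $2\gamma$ and at most
$|\widehat X_{ij}-X_{ij}|$. Since $h$ is even and increasing on $[0,\infty)$,
\[
s^2=(1+s)h(s)\le(1+2\gamma)\,h(\widehat X_{ij}-X_{ij}).
\]
Hence $\Err(\widetilde\X,\widehat\Z)$ is at most the left side of
Theorem~\ref{thm:main} times $\max\{1,(1+2\gamma)d/q\}\le2(1+\gamma d/q)$. The last
assertion follows from $rN\le m$.
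\end{proof}

\paragraph{Remarks}
When $\gamma$ and $d/l$ are bounded, $C_0$ is a constant, and
Theorem~\ref{thm:square} gives both printed assertions for the clipped estimate. It
does so without the factor $\sqrt{1+N\log N/m}$, and with failure probability
$e^{-N}$ in place of $C/N$. Neither theorem bounds or clips $\Z$ or $\widehat\Z$,
and neither depends on $\beta$. When $d=0$ and the second constraint is absent,
Theorem~\ref{thm:main} implies the logistic case of \cite[Theorem~2]{davenport} with
the same two improvements, because the KL divergence dominates the squared Hellinger
distance. In that case Lemma~\ref{lem:sine} and Eq~\eqref{eq:heavy} take the place of
Seginer's theorem and of all estimates on row and column counts.

\section{Counterexamples}\label{sec:counter}

We now show that Eq~\eqref{eq:claim} fails for every absolute constant $C_0$, and
that the factor $K$ is necessary. The construction is that of Foygel and
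Srebro~\cite[Section~3.2]{foygel}.

\paragraph{Settings}
Take $n=q\ge16$ and $p=1/2$, so that $N/m=4/n$ and $m\ge N\log N$. Let $\M$ have
entries $\pm\gamma$ in $k$ given columns and zeros elsewhere. Then
$\|\M\|_\tr\le\gamma k\sqrt n$, so the trace norm hypothesis holds whenever
$\alpha\sqrt r=\gamma k/\sqrt n$. With this choice,
\begin{equation}\label{eq:rhs}
\text{the right side of Eq~\eqref{eq:claim} is at most }6C_0\gamma k/\sqrt{nl}.
\end{equation}

\begin{thm}\label{thm:lower}
In this setting, for every estimator there is a choice of signs such that, with
probability at least $1-12/n$,
\[
\Err\ge\begin{cases}
\gamma^2kd/(8nl)&\text{if the $k$ columns are feature columns},\\
k/(80l)&\text{if they are label columns and $\gamma=1$}.
\end{cases}
\]
\end{thm}

\begin{proof}
Draw the $nk$ signs independently and uniformly. Call one of these entries
\emph{missed} if it is unobserved and its estimate has the wrong sign, counting $0$
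as positive. Given the observations, the unobserved signs are still independent and
uniform. The number of missed entries is therefore binomial with parameters $nk$ and
$1/4$. By Chebyshev's inequality, it is at least $nk/8$ with probability at least
$1-12/(nk)$. By averaging, the same holds for some fixed choice of signs. A missed
feature has squared error at least $\gamma^2$. For $\gamma=1$, a missed label has
divergence at least $\KL(\sigma(1)\|1/2)>1/10$.
\end{proof}

\paragraph{Results}
In the following three cases the signs lie in feature columns, $\alpha=r=1$, and
$n\to\infty$ through even squares. Each failure occurs with probability tending to
one.
\begin{itemize}
\item Take $d=l$, $k=1$ and $\gamma=\sqrt n$. Then $\M$ has rank one and
$\Err\ge1/8$, while the claimed bound is at most $6C_0/\sqrt l$. This refutes
\cite[Theorem~2]{xu}.
\item Take $l=1$, $k=1$ and $\gamma=\sqrt n$. Then $\Err\ge(n-1)/8$, while the second
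assertion of that theorem gives $2\sqrt2C_0\sqrt n$.
\item Take $l=1$, $k=\sqrt n$ and $\gamma=1$. Then $\Err\ge\sqrt n/9$, while the
claimed bound is at most $6C_0$. All entries lie in $[-1,1]$, so this refutes
\cite[Theorem~1]{xu} as well.
\end{itemize}

More generally, fix $\gamma\ge1$ and $n=q\ge16$. Suppose that some estimator
satisfies Eq~\eqref{eq:claim}, with probability greater than $12/n$, for all
admissible $\alpha$, $r$ and $\M$ with entries in $[-\gamma,\gamma]$. Comparing the
two cases of Theorem~\ref{thm:lower} with Eq~\eqref{eq:rhs} gives
\[
C_0\ge\frac1{48}\cdot\frac{\gamma d}{q}\sqrt{\frac ql}
\qquad\text{and}\qquad C_0\ge\frac1{480}\sqrt{\frac ql}.
\]
Thus $C_0\ge K/528$. As a function of $\gamma\ge1$ and $d/l$, the constant in
Theorem~\ref{thm:square} is optimal up to an absolute factor.

Finally, clipping cannot be omitted from a statement that covers every solution and
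every $m$. Take $\M=\mathbf 0$, $d\ge1$ and $m=1$. With probability at least $1/4$
nothing is observed, and then the matrix whose only nonzero entry is a feature equal
to $\tau$ solves Eq~\eqref{eq:opt}. Its error is $\alpha^2rd/l$, which exceeds the
right side of Eq~\eqref{eq:claim} for large $\alpha$, even if $C_0$ depends on
$\gamma$ and $d/l$.

\section{Conclusion}\label{sec:con}

We showed that the printed recovery bound for co-completion is false, and determined
how its constant must depend on the feature range and on the proportion of label
columns. The corrected bound follows from one exponential moment estimate, proved by
a sine representation of the trace norm ball, contraction, and a union bound. We have
not settled whether clipping can be avoided in Theorem~\ref{thm:square} when the
sample is large or the solution is suitably chosen.

\end{document}
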